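\documentclass[preprint]{elsarticle}
\RequirePackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Err}{{\mathcal E}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\begin{frontmatter}
\title{Discretized maximum likelihood drift estimator is not always strongly consistent: sharp limits on the horizon and on the roughness of the drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the discretized maximum likelihood estimator of $\theta$ in the equation $dX=\theta a(X)dt+b(X)dW$, observed with step $1/n$ up to a deterministic horizon $T_n\to\infty$. The functions $a\not\equiv0$, $b$ and $a/b^2$ are bounded, and $b$ is Lipschitz and has no zeros. For nondecreasing $T_n$, we prove that the estimator is strongly consistent in all such models with Lipschitz $a$ if and only if $T_n=O(n/\log n)$. For $T_n=n$ it converges in probability in all these models, yet it can be unbounded almost surely. If $a$ only has a concave local modulus of continuity $w$, then every model admits horizons giving strong consistency if and only if $w(\delta)^2\log(1/\delta)\to0$.
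\end{abstract}

\begin{keyword}
Homogeneous diffusion\sep drift parameter\sep strong consistency\sep discrete observations\sep It\^o sums
\MSC[2020] 62F12 \sep 62M05 \sep 60F15 \sep 60H05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Drift estimation from discrete observations is well understood for ergodic diffusions; see \cite{florens}, \cite{yoshida}, \cite{huzak} and, for recent work, \cite{nguyen}. Without any assumption on the long-time behavior, Mishura \cite{mishura} proved that the continuous-time maximum likelihood estimator of $\theta$ in the model $dX=\theta a(X)dt+b(X)dW$ is strongly consistent, provided that $a$ is nontrivial and some local integrability conditions hold. Her theorem on the discretized estimator has two further hypotheses. The coefficients are Lipschitz, with $a$, $b$ and $a/b^2$ bounded, and the observations with step $1/n$ stop at the horizon $n^\alpha$, where $\alpha<1/2$. Ralchenko \cite{ralchenko} reached $\alpha<1$, but for ergodic models and for convergence in probability and in law. We know of no result showing that either hypothesis is needed for a.s.\ convergence in a situation where convergence in probability holds.

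We find exactly how far each hypothesis can be relaxed. In Mishura's class of coefficients, an eventually nondecreasing sequence of horizons $T_n$ gives strong consistency in every model if and only if $T_n=O(n/\log n)$. So her theorem extends to $\alpha<1$ and no further. For $\alpha=1$ the estimator converges in probability in the whole class, but there are smooth coefficients for which its upper and lower limits are $+\infty$ and $-\infty$ a.s., whatever the value of $\theta$. In this example $b$ tends to zero at infinity, as the class permits; we make no claim of optimality for uniformly elliptic models.

Next, let the Lipschitz condition on $a$ be replaced by a concave local modulus of continuity $w$. If $w(\delta)^2\log(1/\delta)\to0$, then all sufficiently slowly growing horizons give strong consistency. For any other $w$ there is a single bounded continuous drift with this local modulus such that, with $b\equiv1$, \emph{no deterministic sequence of horizons} gives strong consistency. In that model the continuous-time estimator is strongly consistent, and the discretized one is consistent in probability for slowly growing horizons.

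Both examples exploit the fact that the grids are not nested. Among the grids with steps $1/n$, $N\le n<2N$, there is one whose discretization error is about $\sqrt{\log N}$ times the typical error. Related effects are classical for Riemann sums \cite{rudin} and for the Brownian quadratic variation along general partitions, where the critical mesh is $1/\log n$ \cite{dudley}, \cite{vega}. Rapidly oscillating coefficients, which we also use, are a known source of bias in multiscale models \cite{pps}.

Section 2 fixes the notation, and Section 3 contains the sufficient conditions. Section 4 gives a lower bound for the maximum of It\^o sums over many grids. We apply it to long horizons in Section 5 and to rough drifts in Section 6. Some particular cases are listed at the end.

\section{Preliminaries}

Let $W$ be a Wiener process with respect to a filtration $\{\F_t\}$ satisfying the usual conditions, and let
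\begin{equation}\label{sde}
X_t=x_0+\theta\int_0^ta(X_s)ds+\int_0^tb(X_s)dW_s,\qquad x_0,\theta\in\R.
\end{equation}
We always assume that $a$ is not identically zero and that $b$ is continuous and has no zeros. Changing the sign of $W$, we may take $b>0$. Put $c=a/b^2$, $h=a/b$ and $d=h^2$. By a \emph{modulus} we mean a continuous, concave, nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$ and $w(\delta)>0$ for $\delta>0$. We use two conditions, the first of which is condition $(B)$ of \cite{mishura}.
\begin{itemize}
\item[$(B)$] The functions $a,b,c$ are bounded, and $a,b$ are Lipschitz.
\item[$(B_w)$] The functions $a,b,c$ are bounded, $b$ is Lipschitz, and on each bounded interval $|a(x)-a(y)|\le Kw(|x-y|)$, where $K$ may depend on the interval.
\end{itemize}
In both cases $h$ is bounded, and \eqref{sde} has a unique weak solution by Girsanov's theorem. Constants $C$ may depend on $a,b,\theta,x_0$ and change from line to line.

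Denote $H_s=h(X_s)$, $M_t=\int_0^tH_sdW_s$ and $I_t=\int_0^tH_s^2ds$. Since $b^{-2}$, $d$ and $d/b^2$ are continuous, hence locally integrable, Corollary 3.1 and Theorem 3.3 of \cite{mishura} apply. They state that
\begin{equation}\label{cont}
I_t\to\infty\quad\text{and}\quad M_t/I_t\to0\quad\text{a.s. as }t\to\infty.
\end{equation}

A \emph{sequence of horizons} is a deterministic sequence $T_n\to\infty$ such that each $nT_n$ is a positive integer. With $\Delta X_k^n=X_{(k+1)/n}-X_{k/n}$, the discretized estimator is
\[
\hat\theta_n=\frac{U_n}{D_n},\qquad U_n=\sum_{k=0}^{nT_n-1}c(X_{k/n})\Delta X_k^n,\qquad D_n=\frac1n\sum_{k=0}^{nT_n-1}d(X_{k/n}).
\]
If $D_n=0$, then $U_n=0$, and we set $\hat\theta_n=0$. The estimator is called consistent (strongly consistent) if, for every $\theta$, it tends to $\theta$ in probability (a.s.). Put
\[
\eta_n(s)=\lfloor ns\rfloor/n,\qquad H^n_s=h(X_{\eta_n(s)}),\qquad G^n_s=c(X_{\eta_n(s)})b(X_s).
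\]
Then
\begin{equation}\label{repr}
U_n=\theta\int_0^{T_n}G^n_sH_sds+\int_0^{T_n}G^n_sdW_s,\qquad D_n=\int_0^{T_n}(H_s^n)^2ds.
\end{equation}

We need two standard tools; see \cite{ry}. A continuous local martingale $Y$ with $Y_0=0$ satisfies
\begin{equation}\label{expo}
P\Big(\sup_{s\le t}|Y_s|\ge x,\ \langle Y\rangle_t\le v\Big)\le2e^{-x^2/(2v)},\qquad x,v>0.
\end{equation}
Further, under $(B)$ let $\Lambda(x)=\int_0^xdy/b(y)$ and $Z=\Lambda(X)$. Since $\Lambda'$ is locally Lipschitz, the It\^o--Tanaka and occupation times formulas give
\begin{equation}\label{lamperti}
dZ_t=\big(\theta h-\tfrac12b'\big)(X_t)dt+dW_t,
\end{equation}
where $b'$ is a bounded Borel version of the derivative. The drift in \eqref{lamperti} is bounded. As functions of $z=\Lambda(x)$, the functions $h$, $b$ and $\log b$ have the bounded derivatives $a'-hb'$, $bb'$ and $b'$. Hence, under $(B)$,
\begin{equation}\label{incr}
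|f(X_t)-f(X_s)|\le C\big(|W_t-W_s|+|t-s|\big)\quad\text{for }f\in\{h,\,b,\,\log b\}.
\end{equation}

\section{Sufficient conditions for strong consistency of the discretized estimator}

We measure the discretization error by
\[
\Err_n=\int_0^{T_n}\big((H^n_s-H_s)^2+(G^n_s-H_s)^2\big)ds.
\]

\begin{lemma}\label{criterion}
Let $(B)$ or $(B_w)$ hold. If $\Err_n$ is bounded in probability, then $\hat\theta_n\to\theta$ in probability. If $\sup_n\Err_n\log n<\infty$ a.s., then $\hat\theta_n\to\theta$ a.s.
\end{lemma}

\begin{proof}
Let $R_n=\int_0^{T_n}(G^n_s-H_s)dW_s$. By \eqref{repr} and the Cauchy--Schwarz inequality,
\[
\big|D_n^{1/2}-I_{T_n}^{1/2}\big|\le\Err_n^{1/2},\qquad
|U_n-\theta I_{T_n}-M_{T_n}|\le|\theta|(\Err_nI_{T_n})^{1/2}+|R_n|.
\]
In view of \eqref{cont}, it is enough to show that $R_n$ is bounded in probability in the first case and a.s.\ in the second. The first claim follows from \eqref{expo}. The same inequality gives, for every positive integer $L$,
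\[
P\big(|R_n|\ge2\sqrt L,\ \Err_n\log n\le L\big)\le2n^{-2}.
\]
By the Borel--Cantelli lemma, $R_n$ is a.s.\ bounded on each of the events $\{\sup_n\Err_n\log n\le L\}$. This proves the second claim.
\end{proof}

\begin{theorem}\label{suffB}
Let $(B)$ hold. Then $\hat\theta_n$ is consistent if $T_n=O(n)$, and strongly consistent if $T_n=O(n/\log n)$.
\end{theorem}

\begin{proof}
We have $G^n_s-H^n_s=c(X_{\eta_n(s)})(b(X_s)-b(X_{\eta_n(s)}))$, so \eqref{incr} yields
\[
\Err_n\le C\int_0^{T_n}(W_s-W_{\eta_n(s)})^2ds+CT_nn^{-2}.
\]
The variables $n^2\int_{k/n}^{(k+1)/n}(W_s-W_{k/n})^2ds$, $0\le k<nT_n$, are independent. Their common law does not depend on $n$, has mean $1/2$ and has all moments. For large $n$ there are at least $n$ of them, so by the fourth moment bound their average exceeds $1$ with probability $O(n^{-2})$. Thus a.s.\ $\Err_n\le CT_n/n$ for all large $n$, and Lemma \ref{criterion} applies.
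\end{proof}

This contains Theorem 4.1 of \cite{mishura}. The argument given there applies martingale limit theorems to It\^o sums indexed by $n$. These sums form a triangular array rather than a single martingale, so we have avoided that step.

\begin{theorem}\label{suffw}
Let $(B_w)$ hold for some modulus $w$. There is a sequence $T_n^*\to\infty$, depending on $a$ and $b$ but not on $\theta$, such that $\hat\theta_n$ is consistent for every sequence of horizons with $T_n\le T_n^*$ for large $n$. If
\begin{equation}\label{logmod}
\lim_{\delta\downarrow0}w(\delta)^2\log(1/\delta)=0,
\end{equation}
then $T^*_n$ can be chosen so that $\hat\theta_n$ is strongly consistent for all these horizons.
\end{theorem}

\begin{proof}
By concavity, $w(\delta)\ge w(1)\delta$ for $\delta\le1$. So there is a finite nondecreasing function $K(t)$ such that
\[
|h(x)-h(y)|+|c(x)-c(y)|\le K(t)w(|x-y|)\quad\text{if }|x|,|y|\le t^2,\ |x-y|\le1.
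\]
The coefficients are bounded. By \eqref{expo} and the Borel--Cantelli lemma, a.s.\ we have $\sup_{s\le t}|X_s|\le t^2$ for large $t$, and $\sup_{s\le n}|X_s-X_{\eta_n(s)}|\le n^{-1/4}$ for large $n$. Also, $G^n_s-H_s=(c(X_{\eta_n(s)})-c(X_s))b(X_s)$. Therefore, if $T_n\le T^*_n\le n$, then a.s.\ for large $n$
\[
\Err_n\le CK(T_n^*)^2\,T_n^*\,w(n^{-1/4})^2.
\]
The right side tends to zero if $T_n^*$ grows slowly enough. Under \eqref{logmod} we have $w(n^{-1/4})^2\log n\to0$, so the right side can be made $o(1/\log n)$. It remains to apply Lemma \ref{criterion}.
\end{proof}

\section{Maximum of It\^o sums over many grids}

The next lemma plays the role of Sudakov's lower bound for Gaussian maxima. Our variables are not Gaussian, and we argue by repeatedly halving the set of grids. A similar division of time into blocks is used for lower bounds in online learning \cite{bps}.

\begin{lemma}\label{select}
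There are absolute constants $\kappa,C_0>0$ with the following property. Let $dZ_t=\mu_tdt+dW_t$, where $\mu$ is progressively measurable and $|\mu_t|\le\mu_0$. Let $N$ be an integer exceeding a bound that depends only on $\mu_0$, and let $S$ be a set of at least $\sqrt N$ integers from $[N,2N)$. For a finite stopping time $\sigma$ and a number $\tau\ge N^{-1/8}$ put
\[
\xi_n=\int_\sigma^{\sigma+\tau}\sin\big(\sqrt NZ_{\eta_n(s)}\big)dW_s,\qquad n\in S.
\]
Finally, let $y_n$, $n\in S$, be $\F_\sigma$-measurable variables with $Ey_n^2\le v$. Then there is an $\F_{\sigma+\tau}$-measurable index $\nu\in S$ such that
\[
Ey_\nu^2\le2v,\qquad P\big(\xi_\nu\ge\kappa\sqrt{\tau\log N}\big)\ge1-\frac{C_0}{\log N}.
\]
The same holds, for another index, with $-\xi_n$ in place of $\xi_n$.
\end{lemma}

\begin{proof}
In this proof the constants $C$ are absolute. Put $r=\lfloor\frac18\log_2N\rfloor$, $\ell=\tau/r$ and $\sigma_i=\sigma+i\ell$. Write $E_i$ for the conditional expectation given $\F_{\sigma_i}$, and $\xi_{n,i}$ for the part of the integral $\xi_n$ taken over $[\sigma_{i-1},\sigma_i]$.

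\emph{Step 1: separation of two grids.} Let $n,n'\in S$ with $n'-n\ge N^{1/4}$, and let $u(s)=N|\eta_{n'}(s)-\eta_n(s)|$. Then $0\le u\le1$. We claim that
\begin{equation}\label{sep}
\int_Ju(s)^2ds\ge|J|/400\quad\text{for every interval $J$ with }|J|\ge\ell/2.
\end{equation}
In terms of fractional parts, $\eta_{n'}(s)-\eta_n(s)=\{ns\}/n-\{n's\}/n'$. By periodicity,
\[
\int_J\{ns\}\sin(2\pi ns)ds=-\frac{|J|}{2\pi}+O(1/n).
\]
The expansion $\{x\}=\frac12-\sum_{k\ge1}\frac{\sin2\pi kx}{\pi k}$, which converges in $L^2$ on bounded intervals, gives
\[
\Big|\int_J\{n's\}\sin(2\pi ns)ds\Big|\le\frac Cn+\sum_{k\ge1}\frac{C}{k(kn'-n)}\le\frac{C}{n'-n}.
\]
Integrating $N(\eta_{n'}-\eta_n)$ against $\sin(2\pi ns)$, we obtain
\[
\int_Ju(s)ds\ge\frac{|J|}{4\pi}-CN^{-1/4}\ge\frac{|J|}{20}
\]
for large $N$, because $|J|\ge N^{-1/8}/(2r)$. Jensen's inequality now gives \eqref{sep}.

\emph{Step 2: separation of two integrals.} For the same $n,n'$ let $\Gamma=\xi_{n,i}-\xi_{n',i}$. We show that
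\begin{equation}\label{first}
E_{i-1}|\Gamma|\ge\kappa_1\sqrt\ell
\end{equation}
with an absolute constant $\kappa_1>0$. If $\zeta$ is standard normal, $z\in\R$ and $0\le u\le1$, then
\[
\operatorname{Var}\sin(z+\sqrt u\,\zeta)=\tfrac12(1-e^{-u})(1+e^{-u}\cos2z)\ge u^2/8.
\]
Take $s=\sigma_{i-1}+t$ with $t\in[1/N,\ell]$, and let $s'\le s''$ be the points $\eta_n(s)$, $\eta_{n'}(s)$ in increasing order. They are $\F_{\sigma_{i-1}}$-measurable and not less than $\sigma_{i-1}$, so they are stopping times. Given $\F_{s'}$, the variable $\sqrt N(W_{s''}-W_{s'})$ is centered normal with variance $u(s)$. It differs from $\sqrt N(Z_{s''}-Z_{s'})$ by at most $\mu_0N^{-1/2}$. Hence
\[
E_{i-1}\big(\sin\sqrt NZ_{s''}-\sin\sqrt NZ_{s'}\big)^2\ge u(s)^2/8-4\mu_0N^{-1/2}.
\]
By the It\^o isometry and \eqref{sep}, $E_{i-1}\Gamma^2\ge10^{-4}\ell$ for large $N$. The Burkholder--Davis--Gundy inequality gives $E_{i-1}\Gamma^4\le C\ell^2$. Now \eqref{first} follows from H\"older's inequality $E_{i-1}\Gamma^2\le(E_{i-1}|\Gamma|)^{2/3}(E_{i-1}\Gamma^4)^{1/3}$.

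\emph{Step 3: halving.} Keep the $\lceil|S|/2\rceil$ indices with the smallest values of $|y_n|$. Here and below, ties are resolved in favor of the smaller index. Every retained index $n$ satisfies $y_n^2\le2|S|^{-1}\sum_{k\in S}y_k^2$, so any choice of $\nu$ among them gives $Ey_\nu^2\le2v$. Taking every $\lceil N^{1/4}\rceil$-th retained index, we find an $\F_\sigma$-measurable set $S_0$ of exactly $2^r$ indices with mutual distances at least $N^{1/4}$.

Let $Y_{n,i}=\xi_{n,1}+\dots+\xi_{n,i}$ and $Y_{n,0}=0$. Given $S_{i-1}$, split it into pairs of consecutive elements. From each pair keep the index with the larger $Y_{n,i}$, and call the resulting set $S_i$. It is $\F_{\sigma_i}$-measurable, and $S_r$ consists of one index $\nu$. Let $A_i$ be the average of $Y_{n,i}$ over $n\in S_i$. Then $A_0=0$ and $A_r=\xi_\nu$.

For a pair $n,n'$ in $S_{i-1}$, put $z=Y_{n,i-1}-Y_{n',i-1}$. We have
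\[
\max(Y_{n,i},Y_{n',i})=\tfrac12(Y_{n,i}+Y_{n',i})+\tfrac12|z+\Gamma|.
\]
Since $E_{i-1}\Gamma=0$,
\[
E_{i-1}|z+\Gamma|\ge\max\big(|z|,\,E_{i-1}|\Gamma|-|z|\big)\ge\tfrac12E_{i-1}|\Gamma|.
\]
The pairs are $\F_{\sigma_{i-1}}$-measurable, so \eqref{first} gives $E_{i-1}A_i\ge A_{i-1}+\kappa_1\sqrt\ell/4$.

The maximum in a pair differs from $\max(Y_{n,i-1},Y_{n',i-1})$ by at most $|\xi_{n,i}|+|\xi_{n',i}|$. Consequently $E(A_i-E_{i-1}A_i)^2\le4\ell$. Summing over $i$, we get
\[
\xi_\nu\ge\frac{\kappa_1}4\sqrt{r\tau}+\sum_{i=1}^r(A_i-E_{i-1}A_i),
\]
where the last sum has second moment at most $4\tau$. By Chebyshev's inequality, $P(\xi_\nu<\kappa_1\sqrt{r\tau}/8)\le C/r$. This proves the assertion for $\xi_n$. The proof for $-\xi_n$ is identical.
\end{proof}

\section{Long horizons and loss of strong consistency}

In the following example $b$ is small on a sequence of distant intervals. The process stays on each of them for a long time, and discretization errors build up while little information about $\theta$ is collected.

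\begin{theorem}\label{long}
Let $T_n$ be an eventually nondecreasing sequence of horizons with
$\limsup_{n}T_n\log n/n=\infty$.
Then there are $a,b\in C^\infty(\R)$ satisfying $(B)$ such that, for all $\theta$ and $x_0$,
\begin{equation}\label{blow}
\limsup_{n\to\infty}\hat\theta_n=+\infty,\qquad\liminf_{n\to\infty}\hat\theta_n=-\infty\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the coefficients.} Put $V_j=\cosh((2j+2)(10j+10))$ and $\gamma_0=1$. Given an integer $N_j$, define positive numbers $t_j,\beta_j,\tau_j,\gamma_j$ by
\[
t_j=\min(T_{N_j},N_j),\quad\beta_j^2=\frac{jV_j}{t_j},\quad\tau_j=\frac{t_j}{j^2V_j},\quad\gamma_j^2=\min\Big(\beta_j^2,\frac1{jT_{2N_j}}\Big).
\]
The sequence $\min(T_N,N)\log N/N$ is unbounded. So we can choose $N_1<N_2<\dots$ successively in such a way that $T_n$ is nondecreasing for $n\ge N_1$ and
\begin{equation}\label{choice}
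\beta_j\le\gamma_{j-1},\qquad\tau_j\ge1,\qquad\frac{\tau_j\log N_j}{N_j}\ge j^6V_j^2.
\end{equation}
Let $b$ be a smooth even function, nonincreasing in $|x|$, with $|b'|\le2$, such that $b=1$ on $[-10,10]$ and, for $j\ge1$,
\[
b(x)=\beta_j\ \text{ if }|x|-10j\in[1,7],\qquad b(x)=\gamma_j\ \text{ if }|x|-10j\in[8,10].
\]
Fix a smooth function $\chi$ with $0\le\chi\le1$ that is supported in $[1,7]$ and equals $1$ on $[2,6]$. With $\Lambda(x)=\int_0^xdy/b(y)$, put
\[
a(x)=\sum_{j\ge1}\chi(|x|-10j)\frac{\beta_j}{\sqrt{N_j}}\sin\big(\sqrt{N_j}\,\Lambda(x)\big).
\]
The terms have disjoint supports, and $b=\beta_j$ on the $j$-th of them. Hence $|a'|\le1+\sup|\chi'|$. Since $\beta_j^2N_j\ge jV_j\ge1$, we also have $|c|\le1$. Thus $(B)$ holds, and
\begin{equation}\label{dom}
|G^n_s|\le b(X_s),\qquad|H_s|\le b(X_s),\qquad d\le b^2\le1.
\end{equation}
From now on $\theta$ and $x_0$ are fixed, and $\langle X\rangle_t=\int_0^tb^2(X_s)ds$.

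\emph{Step 2: the denominator.} Let $\zeta_k=n\int_{k/n}^{(k+1)/n}b^2(X_s)ds\in[0,1]$. By \eqref{incr} for $\log b$, we have $E(\zeta_k\mid\F_{k/n})\ge b^2(X_{k/n})/2$ for all $k$, once $n$ is large. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
E(e^{-\zeta_k}\mid\F_{k/n})\le\exp\big(-d(X_{k/n})/4\big).
\]
Successive conditioning gives $E\exp(nD_n/4-n\langle X\rangle_{T_n})\le1$. By Markov's inequality and the Borel--Cantelli lemma, a.s.
\begin{equation}\label{den}
D_n\le4\langle X\rangle_{T_n}+4\quad\text{for all large }n.
\end{equation}

\emph{Step 3: the trajectory.} Take $j\ge|\theta|+|x_0|$, write $N=N_j$, and let $S$ consist of all integers in $[N,2N)$. Let $\sigma'$ and $\rho$ be the first times at which $|X|$ equals $10j+4$ and $10j+10$, respectively. Put $\sigma=\sigma'+1/N$. The function $f(x)=\cosh((2j+2)x)$ satisfies $\frac12f''+\theta cf'\ge1$. So It\^o's formula gives
\[
E\langle X\rangle_\rho\le V_j,\qquad E\sigma'\le V_j/\beta_j^2=t_j/j,
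\]
where we used that $b(X_s)\ge\beta_j$ before $\sigma'$. Consider the following events.
\begin{itemize}
\item[(i)] $\langle X\rangle_\rho\le jV_j$ and $\sigma+\tau_j\le t_j$.
\item[(ii)] $|X_s-X_{\sigma'}|\le1$ for $\sigma'\le s\le\sigma+\tau_j$.
\item[(iii)] $\rho>T_{2N}$.
\end{itemize}
Their probabilities tend to $1$ as $j\to\infty$. For (i) this follows from Markov's inequality. For (ii), note that $b=\beta_j$ and $|a|\le\beta_j^2$ within distance $1$ of $X_{\sigma'}$. Stop $X$ when it leaves this neighborhood. Over a time $2\tau_j$ its drift contributes at most $2|\theta|/j$, and its martingale part has variance at most $2/j$, so Doob's inequality applies. For (iii), note that after $|X|$ first reaches $10j+9$, the process must still move a distance $1$ in a region where $a=0$ and $b=\gamma_j$. It does so within time $T_{2N}$ with probability at most $\gamma_j^2T_{2N}\le1/j$.

On the intersection of these events, every $n\in S$ satisfies $\sigma+\tau_j\le T_n$ and $\langle X\rangle_{T_n}\le jV_j$. Moreover, with $Z=\Lambda(X)$,
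\begin{equation}\label{window}
G^n_s=N^{-1/2}\sin\big(\sqrt NZ_{\eta_n(s)}\big),\qquad\sigma\le s\le\sigma+\tau_j.
\end{equation}

\emph{Step 4: the numerator.} Let $y_n=\int_0^\sigma G^n_sdW_s$. By \eqref{dom}, $Ey_n^2\le V_j+1$. In view of \eqref{lamperti}, Lemma \ref{select} applies with $\tau=\tau_j$ for large $j$. Let $\nu$ be the index that it provides. On the intersection of (i)--(iii), formulas \eqref{repr} and \eqref{window} and the local property of the stochastic integral give
\[
U_\nu=N^{-1/2}\xi_\nu+y_\nu+\int_{\sigma+\tau_j}^{T_\nu}G^\nu_sdW_s+\theta\int_0^{T_\nu}G_s^\nu H_sds.
\]
The third term is an It\^o integral because $\nu$ is $\F_{\sigma+\tau_j}$-measurable. On this intersection its quadratic variation is at most $jV_j$, and the fourth term is at most $|\theta|jV_j$ in absolute value. By Chebyshev's inequality and \eqref{expo}, the second and third terms are each at most $jV_j$ in absolute value with probability tending to $1$. By \eqref{choice}, the first term is at least $\kappa j^3V_j$ with probability tending to $1$. Together with \eqref{den}, this shows that
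\[
U_\nu\ge(\kappa j^2-|\theta|-2)jV_j>0,\qquad0<D_\nu\le8jV_j
\]
with probability tending to $1$. Hence $\sup_{n\ge N_j}\hat\theta_n\to+\infty$ in probability. These suprema decrease to $\limsup_n\hat\theta_n$, which proves the first equality in \eqref{blow}. The last assertion of Lemma \ref{select} gives the second in the same way.
\end{proof}

Theorems \ref{suffB} and \ref{long} yield our first main result.

\begin{corollary}\label{main1}
Let $T_n$ be an eventually nondecreasing sequence of horizons. The estimator $\hat\theta_n$ is strongly consistent for all coefficients satisfying $(B)$ if and only if $T_n=O(n/\log n)$.
\end{corollary}

\section{Rough drift and loss of strong consistency}

In Theorem \ref{long} the model depends on the horizons. We now construct one model that defeats all of them. Its drift is rough on every interval, which spoils short horizons, and oscillates faster and faster at infinity, which spoils long ones.

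\begin{theorem}\label{rough}
Let $w$ be a modulus for which \eqref{logmod} fails. There is a function $a$ such that $a$ and $b\equiv1$ satisfy $(B_w)$, and for every sequence of horizons at least one of the following statements holds.
\begin{itemize}
\item[(1)] There is a subsequence along which $\hat\theta_n\to0$ in probability for all $\theta$ and $x_0$.
\item[(2)] Relations \eqref{blow} hold for all $\theta$ and $x_0$.
\end{itemize}
In particular, $P(\hat\theta_n\to\theta)=0$ for every $\theta\ne0$ and every sequence of horizons.
\end{theorem}

\begin{proof}
\emph{Step 1: the drift.} Since $w$ is nondecreasing and \eqref{logmod} fails, we can choose $w_0>0$ and even integers $\omega_j$ such that
\[
\omega_1\ge8,\qquad\omega_{j+1}\ge\exp(\omega_j^2),\qquad w(1/\omega_j)\ge w_0\varepsilon_j,
\]
where $\varepsilon_j=(\log\omega_j)^{-1/2}$. Then $\omega_m\ge8m^5$ and $\varepsilon_{j+1}\le1/\omega_j$, so $\sum_{j>m}\varepsilon_j\le2/\omega_m$. On the set $Q_m=\{\pi(m-1)\le|x|\le\pi m\}$, $m\ge1$, put
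\begin{equation}\label{drift}
a(x)=\sin(\omega_mx)+m^5\sum_{j>m}\varepsilon_j\sin(\omega_jx).
\end{equation}
The second term is at most $1/4$ in absolute value. All the sines vanish at multiples of $\pi$, so $a$ is well defined, continuous and bounded by $5/4$.

We have $\varepsilon_{j+1}\le\varepsilon_j/2$ and $\varepsilon_{j+1}\omega_{j+1}\ge2\varepsilon_j\omega_j$. Bounding each sum below by twice its largest term, and using the monotonicity and the concavity of $w$, respectively, we get
\[
\sum_{j:\,\omega_j\delta\ge1}\varepsilon_j\le\frac{2w(\delta)}{w_0},\qquad\sum_{j:\,\omega_j\delta<1}\varepsilon_j\omega_j\delta\le\frac{2w(\delta)}{w_0}.
\]
Since $|\sin\omega x-\sin\omega y|\le\min(2,\omega|x-y|)$, condition $(B_w)$ follows.

\emph{Step 2: the trajectory.} Fix $\theta$ and $x_0$. Let $\varphi(x)=\exp(-2\theta\int_0^xa(y)dy)$ and $\Phi(x)=\int_0^x\varphi(y)dy$. Each sine in \eqref{drift} has zero integral between consecutive multiples of $\pi$. Therefore
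\begin{equation}\label{scale}
|\log\varphi|\le6|\theta|/\omega_m\quad\text{on }Q_m.
\end{equation}
In particular, $\varphi$ and $1/\varphi$ are bounded, and $\Phi(X)$ is a martingale. For a bounded Borel function $f\ge0$ put
\[
u_f(x)=2\int_0^x\varphi(y)\int_0^y\frac{f(z)}{\varphi(z)}\,dz\,dy.
\]
Then $\frac12u_f''+\theta au_f'=f$ a.e., so $E\int_0^\rho f(X_s)ds=Eu_f(X_\rho)-u_f(x_0)$ for bounded stopping times $\rho$. For $f=1$ we have $x^2/C\le u_f(x)\le Cx^2$. Hence $EX_T^2\le CT$ for $T\ge1$, and the mean exit time from $(-L,L)$ is at most $CL^2$. For the indicator of $[-L,L]$ we have $0\le u_f(x)\le CL|x|$, whence
\begin{equation}\label{occ}
E\int_0^T1\{|X_s|\le L\}ds\le CL\sqrt T,\qquad T\ge1.
\end{equation}

Put $N_j=\omega_j^2$. We distinguish two cases, which depend only on the horizons.

\emph{Step 3: long horizons.} Suppose that for infinitely many $j$ there is $n\in[N_j,2N_j)$ with $T_n\ge j^4$. We prove (1) along these $n$. Call an index $k<nT_n$ \emph{outer} if $|X_{k/n}|\ge\pi j+1$. Given $\F_{k/n}$, the process stays within distance $1$ of $X_{k/n}$ during the next step with probability at least $1/2$, for large $n$. So by \eqref{occ} with $L=\pi j+2$, the expected proportion of indices that are not outer is at most $Cj/\sqrt{T_n}\le C/j$.

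For every $k$ we have $|E(\Delta X_k^n\mid\F_{k/n})|\le C/n$. Since $\Phi(X)$ is a martingale,
\[
E(\Delta X_k^n\mid\F_{k/n})=E\Big(\int_{X_{k/n}}^{X_{(k+1)/n}}(1-\varphi(y))dy\Bigm|\F_{k/n}\Big).
\]
For outer $k$ we use \eqref{scale} when $|\Delta X^n_k|\le1$ and the boundedness of $\varphi$ otherwise. This gives
\[
|E(\Delta X_k^n\mid\F_{k/n})|\le\frac C{\omega_{j+1}}+CE\big((\Delta X_k^n)^4\mid\F_{k/n}\big)\le\frac C{n^2}.
\]
The sum $U_n-\sum_ka(X_{k/n})E(\Delta X_k^n\mid\F_{k/n})$ has orthogonal terms and second moment at most $CT_n$. Thus
\[
E|U_n|/T_n\le C\big(j^{-1}+n^{-1}+T_n^{-1/2}\big)\to0.
\]

We turn to the denominator. On $Q_m$ we have $|a(x)|\ge1/4$ whenever $|\sin\omega_mx|\ge1/2$, that is, on two thirds of each period. For outer $k$, the interval $[X_{k/n},X_{k/n}+n^{-1/2}]$ is covered by at most two sets $Q_m$ with $m>j$. The periods there are at most $2\pi/\omega_{j+1}=o(n^{-1/2})$. So for large $j$ we have $|a|\ge1/4$ on at least half of this interval. A Wiener process started at $X_{k/n}$ lies in that half at time $1/n$ with probability at least $(8\pi e)^{-1/2}>0.12$. By Girsanov's theorem, a bounded drift changes this probability by $O(n^{-1/2})$. Hence, for large $j$,
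\[
E\big(a^2(X_{(k+1)/n})\mid\F_{k/n}\big)\ge1/160\quad\text{for outer }k.
\]
An average of $nT_n$ bounded martingale differences tends to zero in $L^2$. It follows that $P(D_n/T_n\ge1/200)\to1$, and (1) is proved.

\emph{Step 4: short horizons.} In the remaining case, for all large $j$ we have $1\le T_n<j^4$ for every $n\in[N_j,2N_j)$. Write $N=N_j$. By the pigeonhole principle, there is $m=m(j)<j$ such that the set
\[
S=\{n\in[N,2N):\ m^4\le T_n<(m+1)^4\}
\]
has at least $N/j\ge\sqrt N$ elements. Since $T_n\to\infty$, we have $m\to\infty$ as $j\to\infty$.

Let $\sigma'$ be the first time at which $|X|=\pi(m-1/2)$, and put $\sigma=\sigma'+1/N$ and $\tau=1/m$. By Step 2, $E\sigma\le Cm^2$ for large $j$. With probability tending to $1$, we have $\sigma+\tau\le m^4$ and $X$ stays in $Q_m$ during $[\sigma',\sigma+\tau]$. Apply Lemma \ref{select} with $Z=X$ and $y_n=\int_0^\sigma a(X_{\eta_n(s)})dW_s$. We obtain an index $\nu$ with $Ey_\nu^2\le Cm^2$.

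On $Q_m$ we have $a(x)=m^5\varepsilon_j\sin(\sqrt Nx)+g(x)$, where
\[
g(x)=\sin(\omega_mx)+m^5\sum_{i>m,\ i\ne j}\varepsilon_i\sin(\omega_ix),\qquad x\in\R.
\]
Here $|g|\le2$. Treat the frequencies below and above $\omega_j$ separately. Since $8m^5\le\omega_{j-1}\le\sqrt{\log N}$, we get
\[
|g(x)-g(y)|\le2\omega_{j-1}|x-y|+\frac{4m^5}{\omega_j}\le2\sqrt{\log N}\,\big(|x-y|+N^{-1/2}\big).
\]
For $t\ge0$, the time $\eta_n(\sigma+t)\ge\sigma'$ is a stopping time, and so $E(X_{\sigma+t}-X_{\eta_n(\sigma+t)})^4\le CN^{-2}$. The Burkholder--Davis--Gundy inequality yields
\[
\sum_{n\in S}E\Big(\int_\sigma^{\sigma+\tau}\big(g(X_{\eta_n(s)})-g(X_s)\big)dW_s\Big)^4\le\frac{C\log^2N}{N}\to0.
\]
The integral $\int_\sigma^{\sigma+\tau}g(X_s)dW_s$ does not depend on $n$ and has second moment at most $4/m$. Thus, with probability tending to $1$, the contribution of $[\sigma,\sigma+\tau]$ to the stochastic integral in \eqref{repr}, taken at $n=\nu$, is at least
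\[
m^5\varepsilon_j\xi_\nu-1\ge\kappa m^5\varepsilon_j\sqrt{m^{-1}\log N}-1\ge\kappa m^{9/2}-1.
\]
The contribution of $[0,\sigma]$ is $y_\nu$. That of $[\sigma+\tau,T_\nu]$ has second moment at most $Cm^4$, because $\nu$ is $\F_{\sigma+\tau}$-measurable. The drift term in \eqref{repr} and the denominator $D_\nu$ are both at most $Cm^4$ in absolute value. Hence $\hat\theta_\nu\to+\infty$ in probability. The last assertion of Lemma \ref{select} gives indices along which the estimator tends to $-\infty$ in probability. As in Theorem \ref{long}, this proves \eqref{blow}.

Finally, in case (1) a further subsequence tends to $0$ a.s. So in both cases $P(\hat\theta_n\to\theta)=0$ for $\theta\neq0$.
\end{proof}

Theorems \ref{suffw} and \ref{rough} yield our second main result.

\begin{corollary}\label{main2}
Let $w$ be a modulus. Every model satisfying $(B_w)$ admits a sequence of horizons for which $\hat\theta_n$ is strongly consistent if and only if $w(\delta)^2\log(1/\delta)\to0$ as $\delta\downarrow0$.
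\end{corollary}

\section{Some particular cases}

\begin{itemize}
\item[(i)] Let $nT_n=\lfloor n^{1+\alpha}\rfloor+1$ with $\alpha>0$, which is the scheme of \cite{mishura}. These horizons are eventually increasing. Strong consistency holds for all coefficients satisfying $(B)$ exactly when $\alpha<1$. For $\alpha=1$ the estimator in the model of Theorem \ref{long} converges to $\theta$ in probability and is a.s.\ unbounded from both sides.

\item[(ii)] Let $nT_n=\lceil n^2/(\log n)^p\rceil$ for $n\ge2$, with $p\ge0$. The estimator is consistent for all coefficients satisfying $(B)$. It is strongly consistent for all of them exactly when $p\ge1$.

\item[(iii)] Let $w(\delta)=(\log(1/\delta))^{-p}$ for small $\delta$, with $p>0$. If $p>1/2$, then in each model satisfying $(B_w)$ all sufficiently slowly growing horizons give strong consistency. This covers locally H\"older drifts of any order. If $p\le1/2$, there is a model satisfying $(B_w)$, with $b\equiv1$, in which no deterministic sequence of horizons does.
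\end{itemize}

\end{document}
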